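# On the worst-case growth of greedy polynomial interpolation in several variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the greedy (Leja) choice of interpolation points, with which Conn, Scheinberg and Toint bound the Newton fundamental polynomials of degree $d$ in $n$ variables by $\exp(O(d^{n-1}))$. For each fixed $n\ge3$ we construct a regular, polynomially convex compact set in $\mathbf C^n$, and a Leja sequence for the graded lexicographic monomials, on which these polynomials exceed $\exp(d^{n-1}/\log^n d)$ for infinitely many $d$. Conversely, for $n\ge3$, every Leja sequence on a nonpluripolar compact set has Lebesgue constants $\exp(O(d^{n-1}\log^2d))$. The worst-case exponent is therefore exactly $n-1$, and Leja interpolation can diverge even for an entire function. The lower bound uses a specially constructed complex set, not a Euclidean ball.

## 1 Introduction

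We consider the problem of choosing points in a compact set $K$ at which polynomial interpolation is stable. The greedy rule takes the monomials one at a time. It subtracts from each its interpolant at the points already chosen, and places the next point where the remainder is largest in modulus. The result is called a *Leja sequence*.

This rule underlies the convergence theory of Conn, Scheinberg and Toint (1996) for derivative-free trust-region methods. Their Theorem 2 shows that it produces Newton fundamental polynomials bounded by

$$2^{D_d},\qquad D_d=\binom{d+n-1}{n-1},\tag{1.1}$$

and the error formula of Sauer and Xu (1995) then gives accurate models. The theorem is stated for a ball, but its proof uses only the greedy property and applies to any compact set on which the rule is defined. The same reasoning bounds the Lebesgue constant $\Lambda_d$, the norm of interpolation of degree $d$, by $2^{N_d}$, where $N_d=\binom{d+n}{n}$.

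For fixed $n$, the logarithms of these two bounds are of order $d^{n-1}$ and $d^n$. We determine how far they can be improved when $n\ge3$.

- The bound (1.1) is sharp over regular compact subsets of $\mathbf C^n$, up to a factor of order $\log^nd$ in the exponent. One set and one Leja sequence, for the graded lexicographic order, show this for infinitely many degrees (Theorem 9).
- The bound $2^{N_d}$ is far from sharp. On every nonpluripolar compact set, real balls included, $\log\Lambda_d=O(d^{n-1}\log^2d)$ (Theorem 3).

Thus growth can accumulate through a whole degree, but not through many successive degrees. As a consequence, $n-1$ is also the critical exponent for the decay of Taylor coefficients that guarantees convergence on all nonpluripolar compact sets (Corollary 10).

Section 2 reviews earlier work. Section 3 fixes notation and proves the upper bound. Section 4 builds a finite example, and Section 5 inserts infinitely many such examples in one regular set. Section 6 lists what remains open.

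## 2 Earlier work on greedy interpolation

### 2.1 One variable

Taylor and Totik (2010) proved that $\log\Lambda_d=o(d)$ for a large class of planar sets, and Totik (2023) extended this to all compact sets of positive capacity. Polynomial bounds on the real line are given by Andrievskii and Nazarov (2022) and Pouchol (2026).

### 2.2 Several variables

Multivariate Leja sequences asymptotically maximize the Vandermonde determinant (Bloom, Bos, Christensen and Levenberg, 1992). They therefore follow the equilibrium measure (Berman, Boucksom and Witt Nyström, 2011). For tensor-type sequences on polydiscs and related sets, $\Lambda_d$ grows polynomially; see Calvi and Phung (2011), Irigoyen (2019) and Hofmann and Hecht (2026).

Bloom, Bos, Calvi and Levenberg (2012, Problem 6) ask whether Leja sequences on regular polynomially convex sets satisfy $\log\Lambda_d=o(d)$, and whether their interpolants converge for all functions holomorphic near the set. Our results give negative answers for $n\ge3$ and identify the correct exponent. We know of no earlier superexponential example, and of no general upper bound with an exponent below $n$.

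### 2.3 Pivoting

The greedy rule is Gaussian elimination with partial pivoting on a Vandermonde matrix (Conn, Scheinberg and Vicente, 2008; Bos, De Marchi, Sommariva and Vianello, 2010). Exponential growth for general matrices goes back to Wilkinson (1961). Maday, Nguyen, Patera and Pau (2009) show that the bound $2^N-1$ for $N$ greedy points is attained in specially designed function spaces. Our example uses the same mechanism, a triangular matrix with small entries and a large inverse. The difficulty is that the functions are now prescribed, and each point has only $n$ free coordinates.

## 3 The greedy procedure and an upper bound

### 3.1 Definitions

Let $\Pi_d$ be the polynomials of degree at most $d$ on $\mathbf C^n$, and let $\|\cdot\|_K$ be the maximum norm on $K$. We order monomials by increasing degree, then by increasing exponent of $x_n$, then of $x_{n-1}$, and so on. This order is denoted by $\prec$.

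A finite or infinite sequence $y_1,y_2,\ldots$ is *poised* if, for each $i$, some combination $p_i$ of the first $i$ monomials satisfies

$$p_i(y_i)=1,\qquad p_i(y_j)=0\quad(j<i).$$

The *pivot polynomial* $p_i$ is then unique. It depends continuously on $y_1,\ldots,y_i$, and $y_1,\ldots,y_{i-1}$ determine it up to a scalar. The sequence is a *Leja sequence for $K$* if it lies in $K$ and $\|p_i\|_K=1$ for all $i$.

Let $Y_d$ be the first $N_d$ points, $I_d$ the operator of interpolation at $Y_d$ in $\Pi_d$, and $\Lambda_d$ its norm on $C(K)$. The set $Y_d\setminus Y_{d-1}$ is the $d$-th *block*. The *Newton fundamental polynomials* of degree $d$ are the elements of $\Pi_d$ that equal one at a point of this block and vanish on the rest of $Y_d$.

The extremal function of $K$ is

$$V_K=\sup\{k^{-1}\log|p| : k\ge1,\ p\in\Pi_k,\ \|p\|_K\le1\}.$$

It gives the Bernstein–Walsh inequality $|p|\le\|p\|_Ke^{kV_K}$ on $\Pi_k$. The set $K$ is *nonpluripolar* if $V_K$ is locally bounded, and *regular* if $V_K$ is continuous (see Klimek, 1991). A finite union of products of a closed complex ball and a closed disc is regular. It also satisfies the Markov inequality $\|\nabla p\|_K\le Ck\|p\|_K$ on $\Pi_k$. Positive constants $c$ and $C$ may change from line to line.

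### 3.2 The upper bound

Fix a Leja sequence for $K$ and a degree $d\ge2$. Put $N=N_d$, and let $\kappa$ be the diameter of $K$ divided by the least distance between points of $Y_d$. By John's theorem, $\Pi_d$ has a Hilbert norm with

$$\|p\|_2\le\|p\|_K\le\sqrt N\,\|p\|_2.$$

Data vectors carry the Euclidean norm, so evaluation on any subset of $Y_d$ has norm at most $N$.

Let $s_i(k)$ be $\log^+$ of the $i$-th largest singular value of interpolation from $Y_k$ into $\Pi_k$. For $k<d$, define $s_i'(k)$ in the same way for minimum-norm interpolation from $Y_k$ into $\Pi_{k+1}$. Both are zero for $i>N_k$. We first show that one spare degree removes the worst singular value.

**Lemma 1** *For $k<d$ and $i\ge1$, $\ s_i'(k)\le s_{i+1}(k)+\log(3\kappa N^3)$.*

**Proof.** Assume $i\le N_k$ and put $M=e^{s_{i+1}(k)}$. On some space of data of dimension $N_k-i$, interpolation has norm at most $M$. Choose a minor of largest modulus in a basis matrix of this space, and let $Y'\subset Y_k$ index its rows. Cramer's rule gives polynomials $\ell_y\in\Pi_k$, $y\in Y'$, with

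$$\ell_y(y')=\delta_{yy'}\ \ (y'\in Y'),\qquad\|\ell_y\|_{Y_k}\le1,\qquad\|\ell_y\|_K\le NM.$$

Take $v\in Y_k\setminus Y'$. If $|\ell_y(v)|\ge1/(2N)$ for some $y$, set $q(x)=\ell_y(x)\langle x-y,v-y\rangle/\|v-y\|^2$. Otherwise set $q=1-\sum_y\ell_y$. In both cases $\ell_v=q/q(v)$ lies in $\Pi_{k+1}$, vanishes on $Y'$, and satisfies $\|\ell_v\|_K\le2\kappa N^2M$.

The polynomials $\ell_v$ and $\ell_y-\ell_y(v)\ell_v$ form a Lagrange basis for $Y'\cup\{v\}$. Their span has dimension $N_k-i+1$, and on it $\|p\|_2$ is at most $3\kappa N^3M$ times the Euclidean norm of $p|_{Y_k}$. The minimax principle gives the result. □

**Lemma 2** *For $k<d$ and $r\ge1$,*

$$\sum_{i\le r}s_i(k+1)\le\sum_{i\le r}s_i'(k)+D_d\log N+r\log(2N).$$

**Proof.** Let $H$ consist of the elements of $\Pi_{k+1}$ that vanish on $Y_k$. In orthonormal bases of $H^\perp$ and $H$, evaluation on $Y_{k+1}$ has the matrix

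$$\begin{pmatrix}A&0\\G&B\end{pmatrix}=\begin{pmatrix}A&0\\0&I\end{pmatrix}\begin{pmatrix}I&0\\G&I\end{pmatrix}\begin{pmatrix}I&0\\0&B\end{pmatrix},$$

where $A^{-1}$ is minimum-norm interpolation.

The pivot polynomials of block $k+1$ form a basis of $H$. They have Hilbert norm at most one, and their values on that block form a unit triangular matrix. Hadamard's inequality therefore gives $|\det B|\ge1$. Since $\|B\|\le N$, every product of singular values of $B^{-1}$ is at most $N^{D_d}$. The inverse of the middle factor has norm at most $2N$.

The product of the $r'$ largest singular values is submultiplicative. Apply this to the inverse matrix and maximize over $r'\le r$. □

**Theorem 3** *Let $n\ge3$ and let $K\subset\mathbf C^n$ be compact and nonpluripolar. There is a constant $C$ such that every Leja sequence for $K$ satisfies*

$$\log\Lambda_d\le C\,d^{n-1}\log^2d\qquad(d\ge2).$$

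**Proof.** Let $a_r(k)$ be the mean of $s_1(k),\ldots,s_r(k)$. The mean of $s_2(k),\ldots,s_{r+1}(k)$ is at most $a_{r+1}(k)$, so the two lemmas give

$$a_r(k+1)\le a_{r+1}(k)+\frac{D_d\log N}{r}+\log(6\kappa N^4).$$

Use this with $k=d-r$ for $r=1,\ldots,d$. Since $s_1(0)=0$, we obtain

$$s_1(d)\le D_d(1+\log d)\log N+d\log(6\kappa N^4).$$

The Bernstein–Walsh and Cauchy inequalities give $1=|p_j(y_j)-p_j(y_i)|\le e^{Cd}\|y_j-y_i\|$ for $i<j\le N$. Hence $\log\kappa=O(d)$. The result follows because $\Lambda_d\le Ne^{s_1(d)}$ and $n\ge3$. □

This proof does not depend on the order of the monomials within a degree.

## 4 A finite example

From now on $n\ge3$. We begin with a device that prevents cancellation in a long triangular recurrence. For a unit lower triangular matrix $A$ and a set $S$ of indices, let $\Gamma(S)$ be the bottom-left entry of the inverse of the principal submatrix $A_S$.

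**Lemma 4** *Given indices $1=t_0<t_1<\cdots<t_q=T$, there is a set $S\subset[1,T]$ containing $1$ and $T$ with $|\Gamma(S)|\ge\prod_{k=1}^q\frac12|\Gamma([t_{k-1},t_k])|$.*

**Proof.** The case $q=1$ is clear. Suppose that $S$ has been found up to $t_{k-1}>1$. Put $S_1=S\cup[t_{k-1},t_k]$ and $S_2=S_1\setminus\{t_{k-1}\}$. Solve $A_{S_j}a=e_1$ for $j=1,2$, and extend the second solution by zero at $t_{k-1}$.

The difference of the two solutions vanishes before $t_{k-1}$, equals $\Gamma(S)$ there, and satisfies the homogeneous equations afterwards. Hence $\Gamma(S_1)-\Gamma(S_2)=\Gamma(S)\Gamma([t_{k-1},t_k])$, and one of the two sets is suitable. □

In the next lemma, norms are taken on the closed unit polydisc and constants depend only on $n$.

**Lemma 5** *Let $L$ be a sufficiently large power of two and $m=nL$. Let $W(x_n)$ be a nonconstant polynomial with $\frac12\le|W|\le2$ on the unit disc. For $|\beta|\le m$ there are points $y_\beta$ of the polydisc and polynomials $G_\beta$ such that:*

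1. *$G_\beta/W$ is a combination of monomials $\preceq x^\beta$, $\ G_\beta(y_\beta)=1$, and $G_\beta(y_\gamma)=0$ for $\gamma\prec\beta$. Moreover $\|G_\beta\|\le m^{Cm}$.*
2. *There are sequences $(\xi^{(l)}_j)_j$ of distinct nodes such that $y_\beta=\xi_\beta:=(\xi^{(1)}_{\beta_1},\ldots,\xi^{(n)}_{\beta_n})$ for $|\beta|<m$.*
3. *Each $y_\gamma$ is a limit of points of the polydisc at which $|G_\beta|<1$ for all $\beta\prec\gamma$.*
4. *The polynomial $\ell\in W\Pi_m$ equal to one at $y_{(m,0,\ldots,0)}$ and zero at the other points has $\|\ell\|\ge\exp(cm^{n-1})$. Some $g\in W\Pi_{2m}$ with $\|g\|\le m^{Cm}$ takes the same values at all the points.*

**Proof.** *Nodes.* For $2\le l\le n-1$ we use the binary Leja sequence of the disc (Białas-Cież and Calvi, 2012),

$$\xi_j=\exp\Big(\mathrm i\pi\sum_kj_k2^{-k}\Big)\quad\text{for}\quad j=\sum_kj_k2^k,\ \ j_k\in\{0,1\}.$$

Put $\pi_j(u)=\prod_{i<j}(u-\xi_i)$ and $\phi_j=\pi_j/\pi_j(\xi_j)$. We have $\xi_{2j+1}=-\xi_{2j}$, $\xi_{2j}^2=\xi_j$ and $\pi_{2j}(u)=\pi_j(u^2)$. By induction $\|\pi_j\|=|\pi_j(\xi_j)|=2^{\sigma(j)}$, where $\sigma(j)$ is the binary digit sum. It follows that

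$$\|\phi_j\|=1,\qquad|\phi_j(0)|=2^{-\sigma(j)},\qquad|\phi_{j-1}(\xi_j)|\ge\frac2{3\pi}>\frac15.\tag{4.1}$$

For the last bound, let $2^\nu$ be the largest power of two dividing $j$. Then $|\phi_{j-1}(\xi_j)|=2^{1-\nu}/|\xi_j-\xi_{j-1}|$ and $\xi_j/\xi_{j-1}=\exp(3\pi\mathrm i2^{-\nu})$. The same identities show that

$$\phi_i(\xi_j)=1\quad\text{if $i$ is obtained by setting some final binary digits of $j$ to zero.}\tag{4.2}$$

For $l=n$, choose each node to maximize $|W\pi^{(n)}_j|$ on the disc, where $\pi^{(n)}_j$ is the monic polynomial vanishing at the earlier nodes. Let $\phi^{(n)}_j$ be $W\pi^{(n)}_j$, normalized to one at $\xi^{(n)}_j$. Bernstein's inequality gives $\|\pi^{(n)}_{j-1}\|\le\|(\pi^{(n)}_j)'\|\le j\|\pi^{(n)}_j\|$. Therefore

$$|\phi^{(n)}_{j-1}(\xi^{(n)}_j)|\ge\frac1{8j},\qquad|\xi^{(n)}_j-\xi^{(n)}_0|\ge\frac1{4j}.\tag{4.3}$$

For $l=1$, start with $\xi_0,\ldots,\xi_{L-1}$, which are the $L$-th roots of unity. Choose each later node to maximize the modulus of the monic node polynomial $\pi^{(1)}_j$ on $|u|\le\delta:=m^{-n-2}$. This maximum is at least $\delta^m/2$ for $j\le m$. Let $\phi^{(1)}_j$ be $\pi^{(1)}_j$, normalized to one at $\xi^{(1)}_j$. With $h=(\delta/2)^m/4$, we have

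$$|\phi^{(1)}_j|\le\tfrac12\quad\text{on}\quad X_1=\{|u|\le1,\ |u^L-1|\le h\}\qquad(L\le j\le m).\tag{4.4}$$

Set $\Phi_\beta=\prod_l\phi^{(l)}_{\beta_l}(x_l)$. Then $\Phi_\beta(\xi_\beta)=1$, and $\Phi_\beta(\xi_\gamma)=0$ unless $\gamma\ge\beta$ componentwise. Also $|\Phi_\beta|\le1$ on the set $X$ of points of the polydisc with $x_1\in X_1$ or $|x_1|\le\delta$.

*Active indices.* We call $\beta$, with $|\beta|=m$, *active* in two cases.

- It has *level 2* if $\beta_3,\ldots,\beta_n$ are odd and less than $L$, and $\beta_2<L$. The $L$ such indices with given $\beta_3,\ldots,\beta_n$ form a *line*.
- It has *level $l\ge3$* if $\beta_{l+1},\ldots,\beta_n$ are odd and less than $L$, $\beta_l\le L$ is even, and $\beta_2=\cdots=\beta_{l-1}=0$.

Lines will create growth, and the other active indices will carry it from one line to the next. In both cases $\beta_1\ge L$.

Number the active indices $\beta(1)\prec\cdots\prec\beta(T)$, so that $T\le m^{n-1}$. If $\beta=\beta(t)$ has level $l$, put

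$$y^*_t=(r_t\zeta_t,0,\ldots,0,\xi^{(l)}_{\beta_l},\ldots,\xi^{(n)}_{\beta_n}),\qquad1-r_t^L=h(1-m^{-n})^t,$$

where $r_t>0$ and $\zeta_t$ is an $L$-th root of unity to be chosen.

The *slab* of $t$ consists of the indices of degree $m$ that agree with $\beta$ in positions $l,\ldots,n$. Slabs are disjoint intervals for $\prec$, and each starts at its active index. If $\gamma\succ\beta(t)$ has degree $m$ and is outside this slab, then $\gamma_k>\beta_k$ for some $k\ge l$. Thus

$$\Phi_\gamma(y^*_t)=0\quad\text{for all such }\gamma.\tag{4.5}$$

We also have

$$|\Phi_\gamma(y_t^*)|\le\tfrac12\quad\text{for all }t\text{ and all }|\gamma|=m.\tag{4.6}$$

If $\gamma_1\ge L$, this follows from (4.4). Otherwise $\gamma_k>L$ for some $k\ge2$. The $k$-th factor is then evaluated either at one of its zeros or at the origin, where (4.1) applies.

Put $\Psi_t=\Phi_{\beta(t)}/\Phi_{\beta(t)}(y_t^*)$ and $A_{ts}=\Psi_s(y^*_t)$. By (4.5), $A$ is unit lower triangular. For $L\le j\le m$,

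$$\pi^{(1)}_j(r_t\zeta_t)=-h(1-m^{-n})^t\,\zeta_t^j\,\big(1+O(m^{-n-1})\big).$$

Hence, with $\beta=\beta(s)$,

$$A_{ts}=(1-m^{-n})^{t-s}(\zeta_t/\zeta_s)^{\beta_1}\big(1+O(m^{-n-1})\big)\prod_{l\ge2}\phi^{(l)}_{\beta_l}(y^*_{t,l}).\tag{4.7}$$

In particular $|A_{ts}|<1$ for $t>s$, whatever the phases $\zeta_t$.

*Growth along a line.* Label the indices of a line by $i=\beta_2$. Consider the recurrence $a_0=1$, $a_i=-\sum_{k<i}A_{ik}a_k$. By (4.7),

$$A_{ik}=(\zeta_i/\zeta_k)^{e-k}\phi_k(\xi_i)\big(1+O(m^{-2})\big),$$

where $e$ is constant on the line. The exponents $e-k$ are distinct modulo $L$. Apply Parseval's identity in $\zeta_i$ to the main terms and the Cauchy–Schwarz inequality to the errors. This shows that the phases can be chosen successively so that

$$|a_i|^2\ge0.99\sum_{k<i}|\phi_k(\xi_i)|^2|a_k|^2.$$

Let $i$ be a multiple of 128. Property (4.2) holds between any two of the indices

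$$i,\ \ i+64,\ \ i+96,\ \ i+112,\ \ i+120,\ \ i+124,\ \ i+126,\ \ i+127.$$

Hence $|a_{i+127}|^2\ge0.99\cdot1.99^6|a_i|^2\ge60|a_i|^2$. If $i+128<L$, then (4.1) gives $|a_{i+128}|^2\ge2|a_i|^2$. Each line therefore has $|\Gamma|=|a_{L-1}|\ge2^{L/256}$. Set all remaining phases to one.

*Passing between lines.* Suppose $\beta(t)$ and $\beta(t+1)$ are not in one line, and let $l\ge3$ be the highest position where they differ. Their higher exponents are odd, and their $l$-th exponents are consecutive. One of the two indices therefore has level $l$, and the other has a lower level.

In formula (4.7) for $A_{t+1,t}$, the factors above $l$ equal one. The $l$-th factor has modulus at least $1/(8m)$, by (4.1) or (4.3). Each lower factor either has exponent zero or is evaluated at the origin, so has modulus at least $1/L$. Thus $|A_{t+1,t}|\ge m^{-C}$.

There are $(L/2)^{n-2}$ lines and $O(L^{n-2})$ such transitions. Apply Lemma 4, taking for the $t_k$ all indices that are not interior to a line. We obtain a set $S$ containing $1$ and $T$ with

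$$|\Gamma(S)|\ge2^{(L/256)(L/2)^{n-2}}m^{-CL^{n-2}}\ge\exp(cm^{n-1}).$$

*The sequence.* For $t\in S$, set $y_{\beta(t)}=y_t^*$ and $G_{\beta(t)}=\Psi_t$. For every other $\gamma$, set $y_\gamma=\xi_\gamma$ and

$$G_\gamma=\begin{cases}\Phi_\gamma-\Phi_\gamma(y_t^*)\Psi_t&\text{if $\gamma$ lies in the slab of some }t\in S,\\ \Phi_\gamma&\text{otherwise.}\end{cases}$$

Properties 1 and 2 follow from (4.5) and the sizes of $\delta$ and $h$.

If $|\beta|=m$, then $G_\beta$ vanishes at the later points of the form $\xi_\gamma$. At the later points $y_t^*$ it has modulus below one, by (4.6) and (4.7). If $|\beta|<m$, then $G_\beta$ is nonconstant, so $|G_\beta|<1$ in the interior of $X$. Every $y_\gamma$ is in the closure of that interior, which proves property 3.

Finally, $\ell=\sum_{t\in S}a_t\Psi_t$ with $A_Sa=e_1$. The coefficient of $x^{\beta(T)}$ in $\ell/W$ has modulus at least $2^{-m-1}|\Gamma(S)|$, which gives the bound on $\|\ell\|$. The only active index with $\beta_n=0$ is $\beta(1)=(m,0,\ldots,0)$. We may therefore take

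$$g=\Psi_1\prod_{j=1}^m\frac{x_n-\xi^{(n)}_j}{\xi^{(n)}_0-\xi^{(n)}_j},$$

whose norm is bounded using (4.3). □

## 5 A regular set with nearly maximal growth

We now insert the finite example after an arbitrary initial part of a Leja sequence. All other points will be placed on the zero set of a polynomial $P(x_n)$ of degree $d$. The greedy rule then starts afresh on the multiples of $P$. To repeat this infinitely often, we need a class of sets on which such zero sets control polynomials, and which is preserved by the construction.

### 5.1 Tame sets

Write $x=(w,z)$ with $z=x_n$. We consider finite unions

$$K=\bigcup_iF_i\times E_i,\qquad E=\bigcup_iE_i.$$

Each $F_i$ is a closed ball in $\mathbf C^{n-1}$, each $E_i$ is a finite union of closed discs, and all these discs are pairwise disjoint. All radii are positive. We write $\lambda F_i$ for the dilation of $F_i$ about its centre, and $E_i^\tau$ for the closed $\tau$-neighbourhood of $E_i$.

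For $d\ge2$ and $1\le j\le d$, consider the functions

$$f=\frac{R(w,z)}{P(z)},\qquad\deg P=d,\quad\deg_zR<d,\quad\deg R\le d+j,\tag{5.1}$$

where the zeros of $P$ are simple and lie in $E$. Let $f_i$ be the sum of the partial fractions of $f$ with poles in $E_i$. The notation $a\lesssim b$ means $a\le d^{Cj}b$, with $C$ independent of $d$, $j$ and $f$.

We call $K$ *tame* if there are $\tau>0$ and sets $U_i\supset E_i^\tau$ such that all functions (5.1) satisfy

$$\max_i\|f\|_{e^\tau F_i\times\partial U_i}\lesssim\max_i\|f_i\|_{F_i\times\partial E_i^\tau}.\tag{5.2}$$

Here each $U_i$ is a finite union of open discs, and the closures of all these discs are pairwise disjoint. We put $U=\bigcup_iU_i$.

The product $K_0$ of the unit ball and the unit disc is tame, with $\tau=1$ and $U=\{|z|<6\}$. Indeed, the part of $f$ that is homogeneous of degree $b$ in $w$ is $O(z^{j-b})$ at infinity. Its norm on $|z|=6$ is thus at most $3^{j-b}$ times its norm on $|z|=2$, and $\sum_b(e/3)^b$ converges.

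We shall use one fact about partial fractions. Let $\Omega$ be a fixed finite union of discs with disjoint closures, and suppose the poles of $f$ stay a fixed distance from $\partial\Omega$. Let $f_\Omega$ collect the partial fractions with poles in $\Omega$. For each $w$,

$$\|f_\Omega\|_{\mathbf C\setminus\Omega}+\|f-f_\Omega\|_{\overline\Omega}\le Cd\,\|f\|_{\partial\Omega}.\tag{5.3}$$

To see this, cancel the poles in each disc by a Blaschke product. This shows that $|f|\le C\|f\|_{\partial\Omega}$ on the circles at distance $c/d$ inside $\partial\Omega$. Cauchy's formula on these circles and the maximum principle give (5.3).

**Lemma 6** *Let $K$ be tame and let $R,P$ be as in (5.1). Suppose that $|P'(t)|\ge d^{-C}\|P\|_E$ at every zero $t$ of $P$, for a fixed $C$. Then $\|R\|_K\lesssim\|R\|_{K\cap\{P=0\}}$.*

**Proof.** Let $M$ be the norm on the right, and scale $P$ so that $\|P\|_E=1$. We have

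$$f_i=\sum_{t\in E_i,\ P(t)=0}\frac{R(w,t)}{P'(t)(z-t)}.$$

Thus $|f_i|\lesssim M$ when $w\in F_i$ and $z$ is at distance at least $\tau$ from $E_i$. By (5.2) and the maximum principle, $|f-f_i|\lesssim M$ on $F_i\times E_i$. Markov's inequality gives $|P(z)/(z-t)|\le Cd$ on $E$, so $|Pf_i|\lesssim M$ on $F_i\times E_i$ as well. Now write $R=P(f-f_i)+Pf_i$. □

**Lemma 7** *Let $K$ be tame. Let $E_i'\subset E_i$ be nonempty finite unions of disjoint closed discs, with union $E'$. Let $\omega$ be the continuous function that is $0$ on $E'$, is $1$ on $\partial U$, and is harmonic in $U\setminus E'$. Let $z_l\in E_{i(l)}$ be finitely many distinct points, and let $B_l\subset F_{i(l)}$ be closed balls. Suppose that $\eta>0$ and*

$$\omega\ge3\eta/\tau\quad\text{at every }z_l\text{ and on every }\partial E_i^\tau.\tag{5.4}$$

*Then, for all sufficiently small closed discs $Z_l$ with $z_l\in Z_l\subset E$, the set*

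$$K'=\bigcup_i\big(e^{-\eta}F_i\times E_i'\big)\ \cup\ \bigcup_l\big(B_l\times Z_l\big)\tag{5.5}$$

*is tame.*

**Proof.** The two-constants theorem gives $\theta\in(0,\frac12]$ such that, for all $l$ and all polynomials $a(w)$,

$$\|a\|_{F_{i(l)}}\le\|a\|_{B_l}^\theta\,\|a\|_{e^\eta F_{i(l)}}^{1-\theta}.\tag{5.6}$$

Obtain open sets $U_i'$ by slightly enlarging the discs of $E_i'$, and let $U_l''=\{|z-z_l|<r\}$ with $r<1$. Choose them with disjoint closures in the interior of $E^\tau$, and with $\omega>2\eta/\tau$ on $\partial U_l''$.

Let $E''$ be the union of $(E')^{\tau'}$ and the discs $|z-z_l|\le\gamma$. Define $\tilde\omega$ like $\omega$, with $E''$ in place of $E'$. As $\gamma$ and $\tau'$ decrease to zero, $\tilde\omega$ increases to $\omega$, locally uniformly away from $E'$ and the points $z_l$. We can thus fix $\gamma<r$, and then $\tau'\le\eta$, so that $(2\tau')^\theta\le\gamma/2$, $\ (E_i')^{\tau'}\subset U_i'$, and

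$$\tilde\omega\ge2\eta/\tau\ \text{ on }\partial U_l''\text{ and }\partial E_i^\tau,\qquad\tilde\omega\ge\tau'/\tau\ \text{ on }\partial U_i'.\tag{5.7}$$

Let the $Z_l$ have diameter at most $\tau'$. We verify (5.2) for $K'$, with the constant $\tau'$ and the sets $U_i'$ and $U_l''$.

Take $f$ with poles in $E'\cup\bigcup_lZ_l$. Let $f_i'$ and $g_l$ be its parts with poles in $E_i'$ and $Z_l$. Normalize so that the right-hand side of (5.2) for $K'$ is one. Let $M$ be the largest of $1$, the left-hand side of (5.2) for $K$, and the norms of the $g_l$ on $F_{i(l)}\times\{|z-z_l|=\gamma\}$. Write

$$f=(f-f_i)+f_i'+\sum_{i(l)=i}g_l.\tag{5.8}$$

By (5.3) and the maximum principle, $|f|\lesssim M$ on $e^{-\eta}F_i\times(U_i\cap\partial E'')$. Also $|f|\le M$ on $e^\tau F_i\times\partial U_i$. Expand $f$ about the centre of $F_i$ into at most $2d+1$ homogeneous parts in $w$, and apply the two-constants theorem in $z$ to each part. This gives

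$$|f(w,z)|\lesssim M\quad\text{for }z\in U_i\setminus E'',\ \ w\in e^{\tau\tilde\omega(z)-\eta}F_i.\tag{5.9}$$

Since $e^{\tau'}B_l\subset e^\eta F_{i(l)}$, (5.7) and (5.9) show that the left-hand side of (5.2) for $K'$ is $\lesssim M$. It remains to prove that $M\lesssim1$.

By (5.3), (5.7) and (5.9), $|g_l|\lesssim M$ on $e^\eta F_{i(l)}\times(\mathbf C\setminus U_l'')$. Write $g_l=\sum_{\nu\ge1}a_\nu(w)(z-z_l)^{-\nu}$. Then $|a_\nu|\lesssim M$ on $e^\eta F_{i(l)}$, uniformly in $\nu$. The normalization gives $|a_\nu|\le(2\tau')^\nu$ on $B_l$. Using (5.6) and summing the series, we obtain

$$|g_l|\lesssim M^{1-\theta}\quad\text{on }F_{i(l)}\times\{|z-z_l|\ge\gamma\}.$$

Next, (5.8) and (5.9) give $|f_i'|\lesssim M$ on $e^\eta F_i\times\partial E_i^\tau$, while $|f_i'|\le1$ on $e^{-\eta}F_i\times\partial E_i^\tau$. By the three-circles theorem, $|f_i'|\lesssim M^{1/2}$ on $F_i\times\partial E_i^\tau$.

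The right-hand side of (5.2) for $K$ is therefore $\lesssim M^{1-\theta}$, and so is its left-hand side. Hence $M\lesssim M^{1-\theta}$, which gives $M\lesssim1$. □

### 5.2 One stage of the construction

For large $d$, let $L$ be the largest power of two not exceeding $d/(\log d\,\log\log d)$, and put

$$m=nL,\qquad\rho=\exp\big(-d/\sqrt{\log\log d}\big),\qquad\eta=d^{-2}.$$

Then $\log(1/\rho)=o(d)$, and $\rho\,d^{Cm}\to0$ for every fixed $C$.

**Lemma 8** *Let $K\subset K_0$ be tame and let $\epsilon>0$. Let $y_1,\ldots,y_q$, $q\ge1$, be a Leja sequence for $K$ with distinct $z$-coordinates. For all large $d$ there are a tame set $K'\subset K$ with $V_{K'}\le V_K+\epsilon$, and an extension to a Leja sequence for $K'$ of length $N_{d+m}$ with distinct $z$-coordinates, such that*

$$\|\ell\|_{K_0}>e^{cm^{n-1}},\qquad\|I_{d+m}g\|_{K_0}>e^{cm^{n-1}}\|g\|_{K_0}\tag{5.10}$$

*for some Newton fundamental polynomial $\ell$ of degree $d+m$ and some $g\in\Pi_{2d}$. Here $c>0$ depends only on $n$.*

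**Proof.** Other constants may depend on $K$ and the given points, but not on $d$. Points and pivot polynomials with index above $q$ are called *new*.

*Step 1: Cells.* Take $d$ Fekete points of $E$. Their univariate Lagrange polynomials $\lambda_a$ are bounded by one on $E$. Insert the given $z$-coordinates one at a time, as follows. To insert $s$, interpolate a fixed polynomial that equals one at $s$ and vanishes at the coordinates already inserted. This shows that $|\lambda_a(s)|\ge c/d$ for some node not yet replaced. Replace that node by $s$. A bound $M$ on the Lagrange polynomials then becomes at most $CdM^2$.

We obtain nodes $b_1,\ldots,b_d$ whose Lagrange polynomials are bounded by $d^C$. By Markov's inequality they are $d^{-C}$-separated, and bounds of the same form hold if each node moves by at most $2\rho$ in $E$.

Choose closed discs $J_a\subset E$ of radius $\rho$ with $b_a\in J_a$, and call them *cells*. Let $F(a)$ be the ball $F_i$ for which $J_a\subset E_i$. For any choice of $t_a\in J_a$, the polynomial $P=\prod_a(z-t_a)$ satisfies

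$$d^{-C}\le\frac{|P'(t_a)|}{\|P\|_E}\le d^C,\qquad P(z)=P'(t_a)(z-t_a)(1+o(1))\ \text{ for }|z-t_a|\le d^{-C}.\tag{5.11}$$

*Step 2: Points on hyperplanes.* Call a monomial *reduced* if its exponent of $z$ is less than $d$. Continue the greedy procedure with the reduced monomials only, up to degree $d+m$, and with the following search set.

A cell $J_a$ becomes *occupied* when it first contains the $z$-coordinate of a chosen point, and $t_a$ then denotes that coordinate. The given points occupy their cells from the start. At each step we maximize over the union of the sets $F(a)\times\{t_a\}$ for occupied cells and $F(a)\times J_a$ for the others.

By Lemma 6 and (5.11), the maximum is never zero, and each normalized polynomial $R$ so obtained satisfies

$$\|R\|_K\le d^{Cj}\quad\text{if }\deg R\le d+j,\ \ 1\le j\le m.\tag{5.12}$$

All cells are occupied once degree $d-1$ is complete, since otherwise $\prod(z-t_a)$, taken over the occupied cells, would be an element of $\Pi_{d-1}$ vanishing at all the points. From now on $P$ is the polynomial with these $d$ zeros.

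If $J_a$ was already occupied when $R$ was formed, then

$$|R(w,t_a)|\le1-c\lambda/d\qquad(w\in e^{-\lambda}F(a),\ \ 0<\lambda\le1).\tag{5.13}$$

Indeed, $R(\cdot,t_a)$ is bounded by one on $F(a)$ and has a zero there. By Markov's inequality, its modulus is at most $\frac12$ at some point of $e^{-c/d}F(a)$. Apply Harnack's inequality to the functions $1-\mathrm{Re}(e^{\mathrm i\vartheta}R)$ on complex lines through the centre of $F(a)$. It first gives $1-|R|\ge c/d$ at the centre, and then (5.13).

*Step 3: Inserting the finite example.* The point $y_1=(w_1,z_1)$ lies in a product of a ball and a disc contained in $K$. Fix a polydisc with equal radii in the interior of this product, on which $|z-z_1|$ is positive and varies by a factor at most $3/2$. Contract it towards $y_1$ by the factor $d^{-C_1}$, obtaining a polydisc $\Delta_1$ with centre $(w_*,z_*)$. Put $W=P/P(z_*)$.

If $C_1$ is large, (5.11) gives $\frac12\le|W|\le2$ on $\Delta_1$. Every new $R$ vanishes at $y_1$, so (5.12) and Markov's inequality also give $|R|\le\frac12$ on $\Delta_1$ when $\deg R\le d$.

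Let $\Delta$ be concentric with $\Delta_1$ and smaller by a factor $d^{C_2}$. Identify $\Delta$ with the unit polydisc by translation and dilation, which preserve the spans of initial segments of monomials. Apply Lemma 5 with the weight $W$.

Merge the two sequences, assigning the point $y_\beta$ to the monomial $z^dx^\beta$. In each degree the reduced monomials come first. The merged sequence is poised. Its new pivot polynomials are the $G_\beta$ and, for a reduced monomial of degree $d+j$,

$$\tilde R=R-W\,Q_{j-1}(R/W).$$

Here $Q_{j-1}$ is interpolation in $\Pi_{j-1}$ at the points $\xi_\beta$ with $|\beta|<j$. It is zero if $j\le0$.

For $j\ge1$, expand $R/W$ in its tensor Newton series in the coordinates of $\Delta$, extending the node sequences arbitrarily within the unit disc. By (5.12) and Cauchy's formula on $\Delta_1$, the term of index $\beta$ is at most $d^{Cj}(4d^{-C_2})^{|\beta|}$ on $\Delta$, with $C$ independent of $C_2$. The terms with $|\beta|<j$ sum to $Q_{j-1}(R/W)$. Taking $C_2$ large and summing the other terms, we find that all new $R$ satisfy

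$$|\tilde R|\le\tfrac12\quad\text{on }\Delta.\tag{5.14}$$

The polynomials $G_\beta/W$ and $Q_{j-1}(R/W)$ have degree at most $m$ and are bounded by $d^{Cm}$ on $\Delta$. A bound of the same form therefore holds on $K_0$. By (5.11), $|W|\le d^C\rho$ on the cells. Together with (5.12) and Markov's inequality, this gives

$$|G_\beta(w,z)|\le\rho\,d^{Cm},\qquad|\tilde R(w,z)-R(w,t_a)|\le\rho\,d^{Cm}\quad\text{on }F(a)\times J_a.\tag{5.15}$$

The polynomials $\ell$ and $g$ of Lemma 5 are multiples of $P$, so they vanish at the given points and those of Step 2. Hence $\ell$ is a Newton fundamental polynomial of the merged sequence, and $I_{d+m}g=\ell$. Moreover $\deg g\le d+2m\le2d$. The Bernstein–Walsh inequality gives $\|g\|_{K_0}\le d^{Cm}\|W\|_{K_0}\le e^{Cd}$. Since $d=o(m^{n-1})$, (5.10) holds.

*Step 4: Making the inequalities strict.* In the interior of each $J_a$, choose a closed disc of radius $\rho^2$ whose centre $t_a'$ is at distance at least $\rho/4$ from $t_a$. Let $E'$ be the union of these discs, and put

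$$E_i'=E'\cap E_i,\qquad K^\circ=\bigcup_ie^{-\eta}F_i\times E_i'.$$

Every new pivot polynomial has modulus below one on $K^\circ$. For $G_\beta$ this follows from (5.15). For $\tilde R$ over a cell that was already occupied, it follows from (5.13) and (5.15). Over any other cell, $\tilde R=R$ is nonconstant and bounded by one on $F(a)\times J_a$, so the maximum principle applies.

Next, each new $y_i$ is a limit of interior points of $K$ at which all earlier new pivot polynomials have modulus below one. For points of $\Delta$, use Lemma 5(3) and (5.14). For a point $(w,t_a)$, first move $w$ into the interior of $F(a)$. The $G_\beta$ vanish there, and (5.13) covers the polynomials formed after the cell was occupied. Then move $z$ by a much smaller amount into the interior of $J_a$, where the maximum principle covers the rest.

Perturb the new points in this way, from last to first. Moving $y_i$ does not change $p_j$ for $j<i$. We take each move small enough to preserve poisedness, (5.10), and all strict inequalities obtained so far. The new points are then interior to $K$, and

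$$\|p_j\|_{K^\circ}<1,\qquad|p_j(y_i)|<1\qquad(j>q,\ i\ne j).\tag{5.16}$$

These conditions are open. A further generic perturbation of the new points, from first to last, makes all $z$-coordinates distinct. It also ensures that each of $\nabla_wp_i$ and $\partial_zp_i$ either vanishes identically or is nonzero at $y_i$. We keep all total displacements below $\rho^2$.

*Step 5: The new set.* Each $y_l=(w_l,z_l)$ lies in products $B_l\times Z_l\subset K$, with any sufficiently small radii, on which all pivot polynomials are bounded by one. The old pivot polynomials are bounded by one on all of $K$. By (5.16), only $p_l$ for $l>q$ needs attention. We have

$$\log|p_l(w_l+u,z_l+v)|=\mathrm{Re}(A\cdot u)+\mathrm{Re}(Bv)+O(\|u\|^2+|v|^2).$$

Take $B_l$ of radius $r$, contained in the half-space $\mathrm{Re}(A\cdot u)\le0$ and tangent to its boundary at $w_l$. On this ball, $\mathrm{Re}(A\cdot u)\le-\|A\|\|u\|^2/(2r)$. Choose $Z_l$ in the same way. For small radii these terms dominate the remainder. If $p_l$ does not depend on $w$, or on $z$, that variable is omitted from the argument.

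Define $K'$ by (5.5). The sequence is then a Leja sequence for $K'\subset K$.

*Step 6: Tameness and the extremal function.* Let $P_1=\prod_a(z-t_a')$, which satisfies (5.11). Then $|P_1|>\rho^3\|P_1\|_E$ on $\partial E'$. The function $d^{-1}\log\big(|P_1|/(\rho^3\|P_1\|_E)\big)$ is thus positive and harmonic outside $E'$, and grows like $\log|z|$. It dominates the Green function of $E$, so it is at least $c$ on $\partial U$. Comparison with $\omega$ gives

$$\max_E\omega\le C\,d^{-1}\log(1/\rho)=o(1).\tag{5.17}$$

In particular, no $E_i'$ is empty.

The subharmonic function $d^{-1}\log(|P_1|/\|P_1\|_{E'})$ is at most $0$ on $E'$ and at most $C$ on $\partial U$. Each $z_l$ lies within the range of (5.11) from some $t_a'$, at distance at least $\rho/5$. The function is therefore at least $d^{-1}\log(d^{-C}/\rho)\ge1/d$ at $z_l$, and so $\omega(z_l)\ge c/d$. On $\partial E_i^\tau$, $\omega$ dominates the corresponding function for $E$, which is at least $c$. Since $\eta=d^{-2}$, (5.4) holds. By Lemma 7, $K'$ is tame when the $Z_l$ are small enough.

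Finally, let $p\in\Pi_k$ with $\|p\|_{K'}\le1$. Put $u=k^{-1}\log|p|$ and $\mu=\max(0,\max_Ku)$. The Bernstein–Walsh inequality gives $u\le\mu+C$ on $F_i\times\overline{U_i}$. Hence $u\le(\mu+C)\omega$ on $e^{-\eta}F_i\times E_i$. Dilating in $w$ and using (5.17), we obtain $\mu\le(\mu+C)\,o(1)+\eta$. Thus $\mu\le\epsilon$ for large $d$, uniformly in $p$. This proves $V_{K'}\le V_K+\epsilon$. □

### 5.3 Passage to the limit

**Theorem 9** *Let $n\ge3$. There are a regular, polynomially convex compact set $K\subset\mathbf C^n$ and a Leja sequence for $K$, for the order $\prec$, such that for infinitely many $d$ some Newton fundamental polynomial $\ell$ of degree $d$ satisfies*

$$\Lambda_d\ge\|\ell\|_K\ge\exp\big(d^{n-1}/\log^nd\big).$$

**Proof.** Start from $K_0$ and any of its points. Apply Lemma 8 repeatedly, with $\epsilon=2^{-k}$ at stage $k\ge1$ and with degrees tending to infinity. This gives nested tame sets $K_k$ and one infinite sequence, which is a Leja sequence for $K=\bigcap_kK_k$.

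For every polynomial, $\|p\|_{K_k}$ decreases to $\|p\|_K$. Hence $V_K=\lim_kV_{K_k}$. The convergence is uniform, so $K$ is regular and $V_K\le V_{K_0}+1$.

Each $K_k$ is polynomially convex, because the $F_i$ are convex, $E$ has connected complement, and Runge's theorem separates the $E_i$. The intersection $K$ is therefore polynomially convex.

At a stage with parameters $d$ and $m$, (5.10) and the Bernstein–Walsh inequality give

$$\log\|\ell\|_K\ge cm^{n-1}-2d.$$

The degree $d+m$ is at most $2d$, and the ratio of $m^{n-1}$ to $d^{n-1}/\log^nd$ tends to infinity. The result follows. □

Write an entire function as a sum $\sum_kf_k$ of homogeneous polynomials. We say that it has *decay exponent* $\nu$ if $\|f_k\|_{K_0}=O(\exp(-k^\nu))$.

**Corollary 10** *Let $n\ge3$.*

1. *If $f$ has a decay exponent $\nu>n-1$, then $I_df\to f$ uniformly on $K$, for every nonpluripolar compact $K\subset\mathbf C^n$ and every Leja sequence for $K$.*
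2. *For the set and sequence of Theorem 9, there is an entire function $f$, having every decay exponent $\nu<n-1$, for which $\sup_d\|I_df\|_K=\infty$.*

**Proof.** The first statement follows from Theorem 3 and Lebesgue's inequality, applied with the Taylor polynomials of $f$.

For the second, consider the Banach space of entire functions with norm

$$\sum_k\|f_k\|_{K_0}\exp\big(k^{n-1}/\log^n(k+2)\big).$$

The polynomial $g$ of (5.10) has norm at most $\exp(o(m^{n-1}))\|g\|_{K_0}$ in this space. Also $\|I_{d+m}g\|_K\ge e^{-2d}\|I_{d+m}g\|_{K_0}$. The interpolation operators from this space to $C(K)$ therefore have unbounded norms, and the uniform boundedness principle provides $f$. □

## 6 Conclusions and perspectives

For fixed $n\ge3$, the largest value of $\limsup_d(\log\log\Lambda_d)/\log d$, over Leja sequences on regular compact subsets of $\mathbf C^n$, is exactly $n-1$. The bound (1.1) of Conn, Scheinberg and Toint has the right exponent in this generality. Any improvement of that exponent for trust regions must use more about the region than the greedy property and regularity.

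We have not proved the lower bound for real sets, for convex sets, or for every choice of starting point. The case $n=2$ is not covered, and powers of $\log d$ separate the two bounds. Our results concern growing degree in fixed dimension, and give no information on quadratic models in growing dimension.
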